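# Learning probabilities from random observables: the exact error and the price of maximum entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution over the $2^N$ configurations of $N$ spins is to be learned from the averages of $M\approx e^{\alpha N}$ Gaussian observables. Admissible distributions are weighted by $e^{\Gamma S}$, where $S$ is their entropy. Using replicas, Obuchi, Cocco and Monasson predicted the exponential order of the squared error $R$ and found it independent of $\Gamma$. We prove this prediction and obtain $R$ up to a factor $1+o(1)$, for all $0<\alpha<\log2$ and $0\le\Gamma\le\infty$. A typical admissible distribution is close to a soft-thresholded copy of the target, and the threshold does depend on $\Gamma$. No entropic bias saves a fixed fraction of the observables. When $\alpha$ is below the entropy per spin, the maximum entropy distribution needs $\log(2^N/M)$ times as many observables as a uniformly drawn admissible distribution to reach the same threshold. For independent spins its error is larger by a power of $N$ throughout the intermediate learning phase.

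## 1 Introduction

A list of average values leaves many distributions possible. The maximum entropy (ME) principle selects one of them [2], and one may ask whether this choice is closer to the truth than the others. Obuchi, Cocco and Monasson [1] studied this question for random observables. Their replica calculation gives three learning phases, and a learning edge separating the probabilities that are inferred from those that are not. Their main conclusion is that the exponent of the error is unaffected by a bias towards large entropy. The calculation is not rigorous, and it does not resolve factors polynomial in $N$.

We show that the comparison is decided by these factors. We prove the predicted exponents, compute the error to relative accuracy $o(1)$, and find that maximizing the entropy can be much worse than choosing at random.

Later work considered smooth observables [3] and neural data [4]. Hitomi and Ohzeki [5] analysed ME reconstruction of binary signals with replicas. Rigorous results on mismatched Bayesian regression [6, 7] and on random interpolating classifiers [8] take the number of data proportional to the dimension. Gamboa and Venker [9] treat the uniform measure on polytopes like ours for a fixed number of constraints. Here the number of constraints is a fractional power of the dimension, and the target probabilities range over exponentially different scales. We know of no earlier proof of the predictions of [1].

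Several ingredients are borrowed. That ME acts as a nonlinear shrinkage goes back to [10], and the count $2k\log(n/M)$ is familiar from the recovery of $k$-sparse vectors [11]. Viewing a polytope as a section through the mean of a product measure is the idea of Barvinok and Hartigan [12]. We use the convex Gaussian min-max theorem [14], which builds on work of Gordon and Stojnic, and we apply it to near-minimizers as in [15, 16].

Definitions are given in sec. 2 and the results in sec. 3. The theorems are proved in sec. 4, with two points left to the Appendix. In sec. 5 we compare the ME distribution with the others, and sec. 6 concludes.

## 2 Definitions and notations

We put $n=2^N$ and let $N\to\infty$ with $(\log M)/N\to\alpha\in(0,\log2)$. The quantity
$$L=\log(n/M)$$
is then of order $N$. We write $x\doteq y$ if $\log(x/y)=o(N)$, $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $c\le x/y\le C$. The constants $c,C>0$ do not depend on $N$ and may change from line to line. Norms are Euclidean unless indicated, and "w.h.p." means with probability tending to one.

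### 2.1 Target distribution

As in [1], the target $\hat p$ is a point of the simplex $\Delta\subset\mathbb R^n$ with positive entries, and it has an entropy curve. We take this to mean the following. There is a continuous, strictly increasing, strictly concave function $\sigma$ on an interval $[\omega_-,\omega_0]$, with $\sigma(\omega_0)=\log 2$, such that
$$\#\{s:\hat p_s\ge e^{-N\omega}\}\doteq e^{N\sigma(\omega)}\qquad(\omega_-<\omega<\omega_0).$$
For $\omega<\omega_-$ this set is eventually empty. There are interior points $\omega_2<\omega_1$ with $\sigma'(\omega_j)=j$, and normalization forces $\sigma(\omega_1)=\omega_1$. An example is the independent spin model (ISM), $\hat p_s\propto\exp(H\sum_is_i)$ with $H>0$.

Phases I, II and III are the ranges $\alpha<\omega_2$, $\omega_2<\alpha<\omega_1$ and $\alpha>\omega_1$. The learning edge of [1] is $\hat\omega=\alpha$ for $\alpha\le\omega_1$, and $\hat\omega=\sigma^{-1}(\alpha)$ otherwise.

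### 2.2 Observables, version space, and measures

The observables are the rows of an $M\times n$ matrix $A$ with independent standard Gaussian entries. The version space is $\mathcal V=\{p\in\Delta:Ap=A\hat p\}$. Brackets denote averages under the probability measure
$$\rho(dp)\propto\exp\Big(\Gamma S(p)-\frac{\|A(p-\hat p)\|^2}{2E}\Big)dp\quad\text{on }\Delta,\qquad S(p)=-\sum_sp_s\log p_s .$$
For tolerance $E=0$ this means the weight $e^{\Gamma S}$ on $\mathcal V$. For $\Gamma=\infty$ it means the point mass at the maximizer of $S$ on $\mathcal V$. The order parameters are
$$R=\|\langle p\rangle-\hat p\|^2,\qquad Q=\langle\|p-\hat p\|^2\rangle,\qquad D=Q-R .$$
We work in the whole small-tolerance region of [1]. That is, for some fixed $c_0>0$,
$$0\le E\le e^{-c_0N}\min(\hat m^2/n,\ \hat m/\Gamma),\qquad \hat m=e^{N(\alpha-\hat\omega)}.\tag{1}$$

### 2.3 Thresholded target

For $\tau>0$ and $j=1,2$ define
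$$u_s=(\hat p_s-\tau)_+,\qquad k_j=\sum_s\min(1,\hat p_s/\tau)^j,\qquad m=\tau k_1,\qquad R_\tau=\tau^2k_2 .$$
Thus $m=\|\hat p-u\|_1$ and $R_\tau=\|\hat p-u\|^2$. Both are nondecreasing in $\tau$, while $k_2\le k_1$ are nonincreasing.

Laplace's principle gives $k_j(e^{-N\omega})\doteq e^{NK_j(\omega)}$ for $\omega<\omega_0$, where
$$K_j(\omega)=\sigma(\omega)\quad(\omega\ge\omega_j),\qquad K_j(\omega)=\sigma(\omega_j)-j(\omega_j-\omega)\quad(\omega\le\omega_j).$$
These functions are continuous and strictly increasing, and $K_1(\hat\omega)=\alpha$. Whenever $\tau\doteq e^{-N\hat\omega}$, we have
$$\frac{m^2}n\le e^{-cN}R_\tau,\qquad\sum_s\log_+^2\frac{\hat p_s}\tau=o(N^2k_2),\qquad\sum_{\hat p_s\le\tau/4}\Big(\frac{\hat p_s}\tau\Big)^j\doteq k_j .\tag{2}$$
The first relation holds because $2K_1(\hat\omega)-K_2(\hat\omega)\le\max(\omega_1,\alpha)<\log2$. For the second, the entries below $e^{\delta N}\tau$ contribute at most $\delta^2N^2k_2$, and the number of larger entries is exponentially smaller than $k_2$. For the third, count the entries in $[e^{-N\omega},\tau/4]$ for $\omega$ slightly above $\max(\hat\omega,\omega_j)$.

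## 3 Overview of results

### 3.1 The learning edge is a soft threshold

**Theorem 1.** *Let $\Gamma=\Gamma_N\in[0,\infty]$ be arbitrary and let $E$ satisfy (1). There is a deterministic $\tau\doteq e^{-N\hat\omega}$, independent of $E$, such that in probability*
$$\frac{\langle\|p-u\|^2\rangle}{R_\tau}\to0,\qquad\frac R{R_\tau}\to1,\qquad\frac Q{R_\tau}\to1 .$$

In particular $N^{-1}\log R$ and $N^{-1}\log Q$ converge to $K_2(\hat\omega)-2\hat\omega$. In the three phases this equals
$$\sigma(\omega_2)-2\omega_2,\qquad\sigma(\alpha)-2\alpha,\qquad\alpha-2\sigma^{-1}(\alpha),$$
whatever the bias. This is the main prediction of [1].

### 3.2 Effects of the entropic bias

The threshold is defined by the equations of state (9) below. The next theorem solves them. Put
$$M_0(\tau)=\max(k_1,\,2Lk_2),\qquad M_\infty(\tau)=\frac{2Lk_1^2}{2k_1-k_2}.$$
For $x>0$, choose $\theta$ so that the density proportional to $e^{\theta v-v\log v}$ on $v>0$ has mean $x$. Let $\Theta(x)$ be its variance divided by $x$. Set $\Theta(0)=0$ and $\Theta(\infty)=1$.

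**Theorem 2.** *The threshold of Theorem 1 has the following properties.*

*(a) For every bias, $(1-o(1))M_0(\tau)\le M\le(1+o(1))M_\infty(\tau)$.*

*(b) If $\Gamma mL/n\to0$, in particular if $\Gamma=0$, then $M\sim M_0(\tau)$. If $\Gamma m/n\to\infty$, in particular for the ME distribution, then $M\sim M_\infty(\tau)$.*

*(c) If $\alpha<\omega_1$, then for every bias*
$$\tau\sim\frac{1+L\,\Theta(\Gamma/n)}M .$$

*(d) If $k_1=O(k_2)$, as for the ISM in phase III, then for every bias*
$$M\sim Lk_2\,\frac{(1+b)^2}{2b},\qquad b=\min\Big(1,\ \frac{k_2+2n/(\Gamma\tau L)}{2k_1-k_2}\Big).$$

The shift $1/M$ at $\Gamma=0$ appears in the discussion of the simulations in [1]. By (c), it grows to $L/M$ at maximum entropy. Part (d) shows a transition inside phase III: the bias has no leading-order effect until $\Gamma$ reaches $n/(L\tau(k_1-k_2))$, and it is harmful beyond that value.

Write $R^\Gamma(M)$ for the error with bias $\Gamma$ and $M$ observables.

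**Corollary 3.** *The following hold w.h.p., and also with $Q$ in place of $R$.*

*(i) For every bias and every fixed $\delta>0$, $R^0(\lceil(1+\delta)M\rceil)\le(1+o(1))R^\Gamma(M)$.*

*(ii) If $\alpha<\omega_1$, then $R^\infty(M)\sim R^0(\lceil M/L\rceil)$.*

*(iii) For the ISM, the ratio $R^\infty(M)/R^0(M)$ tends to $1$ in phase I. In phase II it equals $N^{2-\sigma'(\alpha)+o(1)}$, where $0<2-\sigma'(\alpha)<1$. In phase III it lies in $[1+c,C]$.*

## 4 Analytical calculations

We first solve a scalar problem (secs. 4.1–4.3). We then show that it describes all near-minimizers of a convex function on $\mathcal V$ (sec. 4.4), and that these control $\rho$ (sec. 4.5).

Throughout, $z$ is a standard Gaussian variable. We use Gaussian integration by parts, the Gaussian Poincaré inequality, and three classical facts:

- Marginals of log-concave functions are log-concave (Prékopa; see [17]).
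- A variable $X$ with density $e^{-V}$, $V''>0$, on an interval has $\operatorname{Var}X\le\mathbb E[1/V''(X)]$ [17].
- A nonnegative log-concave variable has $\mathbb EX^2\le2(\mathbb EX)^2$ [18].

### 4.1 The single-configuration potential

Let $\Gamma<\infty$, and let $\psi$ be the Legendre transform of $\theta\mapsto\log\int_0^\infty e^{\theta v-\Gamma v\log v}dv$. Denote by $\pi_p$ the density proportional to $e^{\theta v-\Gamma v\log v}$ with mean $p$, and let $X$ have this density. Then $\psi'(p)=\theta$ and $\psi''(p)=1/\operatorname{Var}X$. The facts above give $\operatorname{Var}X\le\min(p^2,p/\Gamma)$. Integrating the derivative of $v\,\pi_p(v)$ gives
$$\psi'(p)=-1/p+\Gamma(1+\log p)+\Gamma\,\mathbb E[(X/p)\log(X/p)].$$
The last expectation lies in $[0,1]$, by Jensen's inequality and $v\log v\le v^2-v$.

Rescaled to mean one, $\pi_p$ tends to the exponential law as $\Gamma p\to0$. Laplace's method gives $\operatorname{Var}X\sim p/\Gamma$ as $\Gamma p\to\infty$. Hence $\chi(x)=x/((1+x)\Theta(x))$ extends to a positive continuous function on $[0,\infty]$, equal to $1$ at both ends.

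We consider functions $T=\lambda\psi'+\text{const}$ with $\lambda>0$, and put $\beta=\lambda\Gamma$. For $\Gamma=\infty$ we take instead $\psi(p)=p\log p$, $T=\beta\psi'+\text{const}$ with $\beta>0$, and $\lambda=0$. In all cases
$$\max(\lambda/p,\beta)\le pT'(p)=\chi(\Gamma p)(\lambda/p+\beta).\tag{3}$$

Let $f:\mathbb R\to(0,\infty)$ be the inverse of $p\mapsto p+T(p)$, and define
$$w=\sqrt\lambda+\beta,\qquad\tau=w+T(w).$$
Then $f(\tau)=w$ and $0<f'<1$. With $p=f(y)$, the formulas above give
$$\tau-y=\lambda/p+\beta\log(w/p)-p+O(w),\tag{4}$$
$$f/f'=p+pT'(p)\ge\max(\lambda/p,\ \beta,\ w/2),\tag{5}$$
$$c(1+w/p)\le1/f'\le C(1+w/p)^2.\tag{6}$$
By (3), $f'$ is almost increasing: $f'(y)\le Cf'(y')$ for $y\le y'$. From (4)–(6),
$$(\tau-y)f'/f\le\log(w/p)+C\le\log(1/f')+C'\qquad(y\le\tau).\tag{7}$$
Finally, for every $\delta>0$ and all $y$,
$$f/f'\le(1+\delta)|\tau-y|+C_\delta w.\tag{8}$$
For $y\le\tau$ this follows from (4) and $pT'\le(1+\delta)\lambda/p+C_\delta\beta$. For $y\ge\tau$ it follows from $p\le w+y-\tau$ and $pT'\le Cw$.

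### 4.2 Equations of state

Put $\varepsilon=M^{-1/5}$ and $M_*=(1+\varepsilon)M$. In Appendix A we show that there exist $a>0$ and $T$ as above such that $F(x)=\mathbb Ef(x+az)$ satisfies
$$\sum_sF(\hat p_s)=1,\qquad\sum_sF'(\hat p_s)=M_*,\qquad\sum_s\mathbb E\big(f(\hat p_s+az)-\hat p_s\big)^2=M_*a^2=:R_* .\tag{9}$$
Fix any solution. Its $\tau$ is the threshold of Theorem 1. Put $t=\tau/a$.

**Proposition 4.** *We have $\tau\doteq e^{-N\hat\omega}$, and*
$$nF(0)\sim m,\qquad nF'(0)\sim M,\qquad R_*\sim R_\tau,\qquad\sum_s\mathbb E\big(f(\hat p_s+az)-u_s\big)^2=o(R_\tau).$$

*Proof. Step 1: the shape of $f$.* Since $f'$ is almost increasing, (9) gives $F'(0)\le Ce^{-L}$. Also
$$F'(0)\ge c\max\big(f'(0),\ \mathbb P(z\ge t)\big).\tag{10}$$
Thus $f(0)\le Cwe^{-L/2}$ by (6). Insert this into (4) at $y=0$, and note that either $\beta\ge w/2$ or $\lambda\ge w^2/4$. Together with (10), this gives
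$$t\ge(1-o(1))\sqrt{2L},\qquad w\le C\tau/L,\qquad\lambda\le2\tau f(0)\le4\tau F(0).\tag{11}$$

If $y\le3\tau/4$, one of the first two terms on the right of (4) exceeds $\tau/10$. So $p\le20f(0)$ or $p\le we^{-cL}$. Consequently
$$f'(y)\le e^{-cL}\quad(y\le3\tau/4),\qquad F'(x)\le e^{-cL}\quad(x\le\tau/2).\tag{12}$$

We have $f(y)\le(y-\tau)_++w$, and (4) gives $|f(y)-(y-\tau)_+|\le Cw+\beta\log_+(y/w)$. Hence, uniformly in $x\ge0$,
$$F(x)\le(x-\tau)_++o(\tau),\qquad\big\|f(x+az)-(x-\tau)_+\big\|_{L^2}\le C\tau\Big(\frac1{\sqrt L}+\frac{\log_+(x/\tau)}L\Big).\tag{13}$$

Now multiply (8) by $f'$ and average at $y=az$, using $|\tau-y|\le\tau+y_-+(y-2\tau)_+$. By (10), the last two terms contribute $O(aF'(0))$. Therefore
$$F(0)\le(1+o(1))\,\tau F'(0).\tag{14}$$

*Step 2: small shifts.* For $y\le y'\le\tau/2$ with $y'-y\le\tau/L^3$, we have uniformly
$$f(y')=(1+o(1))f(y)+O(\tau e^{-L^2}),\qquad f'(y')=(1+o(1))f'(y)+O(e^{-L^2}).\tag{15}$$
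If $f(y')\le we^{-L^2}$, this follows from (6). Otherwise we use (7), which gives $(\log f)'\le CL^2/\tau$ as long as $f\ge we^{-2L^2}$. So $f(y)\sim f(y')$, and then $f'(y)\sim f'(y')$ by (3).

For $|\eta|\le1/L$, the Gaussian likelihood ratio $e^{\eta z-\eta^2/2}$ is $1+o(1)$ on $|z|\le L^{2/3}$. So, uniformly in $x$,
$$F'(x+a\eta)=(1+o(1))F'(x)+O(n^{-2}).\tag{16}$$
Using (15) when $t>L^2$ and (16) when $t\le L^2$, we obtain
$$F'(x)=(1+o(1))F'(0)+O(n^{-2})\qquad(|x|\le\tau/L^3).\tag{17}$$

*Step 3: the location of $\tau$.* As $F'\ge c$ on $[\tau,\infty)$, at most $CM$ entries of $\hat p$ exceed $\tau$. So $\tau\ge e^{-N\omega}$ for some fixed $\omega<\omega_0$. In particular $k_1=o(n)$ and $\log_+(\hat p_s/\tau)\le CN$.

Let $B=\{s:\hat p_s>\tau/2\}$, so that $|B|\le4k_2$. The first equation in (9) reads $m=\sum_s(F(\hat p_s)-u_s)$. Apply (12) off $B$, where $\sum_{s\notin B}\hat p_s\le m$, and (13) on $B$. This gives
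$$(1-o(1))m\le nF(0)\le(1+o(1))m+\frac{C\tau}L\sum_s\log_+\frac{\hat p_s}\tau\le Cm.\tag{18}$$
With (14), it follows that $k_1\le CM$.

By (13), each $s\in B$ contributes at least $\tau^2/9$ to the third sum in (9). So $|B|\le CM/t^2=o(M)$. At most $L^3k_1\le CL^3M$ entries lie in $(\tau/L^3,\tau/2]$, and by (12) they contribute $o(M)$ to the second sum in (9). Applying (17) to the remaining entries gives $nF'(0)\sim M$.

Next, (17) gives $F(0)\ge\int_{-\tau/L^3}^0F'\ge c\tau M/(nL^3)$. By (18), $k_1\ge cM/L^3$. Thus $k_1\doteq M$, which forces $\tau\doteq e^{-N\hat\omega}$, and (2) now applies. By Cauchy–Schwarz and (2), the sum in (18) is $o(Nk_2)$. Hence $nF(0)\sim m$.

*Step 4: the squared error.* Write $f(az)=h_1(z)+h_2(z)$ with $h_1=\min(f(az),f(\tau/2))$. The Poincaré inequality and (12) give $\mathbb Eh_1^2\le F(0)^2+a^2e^{-cL}F'(0)$. The function $h_2$ vanishes for $z\le t/2$, so
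$$\tfrac t2\,\mathbb Eh_2^2\le\mathbb E[zh_2^2]=2\,\mathbb E[h_2h_2'].$$
Thus $\mathbb Eh_2^2\le16a^2F'(0)/t^2$. With (2) we get
$$n\,\mathbb Ef(az)^2=o(R_\tau+R_*).\tag{19}$$

For $s\notin B$ we have $u_s=0$ and $f(\hat p_s+az)\le f(az)+C\hat p_sf'(\tau/2+az)$. Use (12) and (19) for these entries, and (13) and (2) for those in $B$. The result is
$$\sum_s\mathbb E\big(f(\hat p_s+az)-u_s\big)^2=o(R_\tau+R_*).$$
The triangle inequality and (9) now give $R_*\sim R_\tau$. ∎

### 4.3 Solution of the equations of state: proof of Theorem 2

In this subsection $f$ and $f'$ are evaluated at $az$ unless indicated. Let $\mu$ and $\nu$ be the laws of $z$ with densities $f/F(0)$ and $f'/F'(0)$ relative to the Gaussian. Put
$$\ell(z)=af'/f,\qquad\zeta=aF'(0)/F(0)=\mathbb E_\mu z=1/\mathbb E_\nu[1/\ell].$$
By Proposition 4,
$$t^2\sim M/k_2,\qquad\zeta t\sim M/k_1,\qquad\zeta t-\zeta^2/2\sim LM/M_\infty(\tau).\tag{20}$$

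Let $L'=L+2\log L$ and
$$\mathcal G=\{z:\ z^2/2+\log(1/f')\le L'\}.$$
Off $\mathcal G$, the Lebesgue density of $\nu$ is at most $C/L^2$. Moreover $\nu$ is at most $Ce^L$ times the Gaussian law. Hence $\nu(\mathcal G)\to1$ and $\mathbb E_\nu z^2=O(L)$.

**Part (a).** The lower bound on $M$ follows from (11), (14) and (20). For the upper bound we must show that $\zeta t-\zeta^2/2\le L+o(L)$. Let $L''=L'+C'$, with $C'$ from (7). The claim is immediate if $t^2\le2L''$.

Otherwise let $\ell_*$ be the smaller root of $\ell_*t-\ell_*^2/2=L''$. Every $z\in\mathcal G$ is below $t$, and (7) gives
$$\ell(z)(t-z)\le L''-z^2/2\le\ell_*(t-z).$$
So $\ell\le\ell_*$ on $\mathcal G$, and $\zeta\le(1+o(1))\ell_*$. Since $\ell_*t\le2L''$, the claim follows.

**Part (b), small bias.** If $t^2\sim2L$, then $M\sim2Lk_2$ and (a) finishes the proof. Passing to a subsequence, we may therefore assume $t\ge(1+\delta)\sqrt{2L}$. Then $\tau-az\ge c\tau$ on $\mathcal G$.

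By (11), $\beta=\lambda\Gamma=o(\tau/L)$. Also $\log(w/f)\le L'+C$ on $\mathcal G$. So (4) gives $\lambda/f=\tau-az+o(\tau)$ there. In particular $f\le C\lambda/\tau\le Cf(0)$, whence $f'\le Cf'(0)\le CF'(0)$ on $\mathcal G$.

Thus $z=o(t)$ in $\nu$-probability. By (5),
$$F(0)/F'(0)\ge\mathbb E_\nu[\lambda/f]\ge(1-o(1))\tau .$$
So $M\le(1+o(1))k_1$, and (a) applies again.

**An auxiliary bound.** For $\Gamma>0$ put
$$\kappa=a/\beta,\qquad\bar\kappa=\min(\kappa,t),\qquad\Omega=\bar\kappa t-\bar\kappa^2/2 .$$
By (11), $\bar\kappa t\ge cL$. We claim that
$$\zeta\ge c\bar\kappa\quad\Longrightarrow\quad\Omega\ge L-o(L).\tag{21}$$
If $\kappa\ge t$, this is (11). Suppose $\kappa<t$. Since $\ell\le\kappa$ by (5), we have $f\ge we^{-\kappa(t-z)}$ for $z\le t$. Hence $F(0)\ge\frac12\beta e^{-\Omega}$. On the other hand $F(0)=aF'(0)/\zeta\le C\beta e^{-L}$, which proves (21).

**Part (b), large bias.** We have $\mu(\Gamma f\le K)\le K/(\Gamma F(0))$. So there is a set of $\mu$-probability $1-o(1)$ on which $\Gamma f\to\infty$ uniformly, that is, $\lambda/f=o(\beta)$.

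Fix $\delta>0$. If $z$ lies in this set and $z\le(1-\delta)t$, then (4) and (11) give $f/\beta\le(w/\beta)e^{-c\delta Lw/\beta}\to0$. By (3) and (5), $\ell(z)\sim\kappa$ there.

Let $\varphi$ equal $1$ below $(1-2\delta)t$ and $0$ above $(1-\delta)t$, and be linear in between. Integration by parts gives
$$\zeta=\mathbb E_\mu[\varphi\ell+\varphi'+(1-\varphi)z]\ge(1-2\delta-o(1))\bar\kappa-\frac1{\delta t}.$$
The last term is $o(\bar\kappa)$. Conversely $\zeta\le\kappa$ by (5), and $\zeta\le(1+o(1))t$ by (20). Hence $\zeta\sim\bar\kappa$. Now (21) gives $\zeta t-\zeta^2/2\ge L-o(L)$, which with (a) and (20) is the claim.

**Part (c).** Here $m\to1$, because $\sigma(\omega)<\omega$ for $\omega<\omega_1$. Also $t$ is exponentially large, because $K_2(\alpha)<\alpha$. By (15), $p:=f(0)\sim F(0)\sim1/n$ and $f'(0)\sim M/n$. Note that $\beta\log(\tau/w)=o(\tau)$ and $\log(\tau/p)\sim L$. Equations (3)–(5) at $y=0$ become
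$$1/M\sim\chi(\Gamma p)(\lambda/p+\beta),\qquad\tau\sim\lambda/p+\beta L .$$
With $x=\Gamma/n$, this gives $M\tau\sim\Theta(x)/x+L\Theta(x)$, read as a limit at $x=0,\infty$. The first term is at most $1$ and tends to $1$ as $x\to0$. It is negligible when $x$ stays away from $0$. So it may be replaced by $1$.

**Part (d).** The case $\Gamma=0$ is covered by (b), so let $\Gamma>0$. By (a) and (20), $t\asymp\zeta\asymp\bar\kappa\asymp\sqrt L$.

Since $\mathbb E_\nu[\lambda/f]\le a/\zeta=O(\tau/L)$, we have $\lambda/f\le\tau/\sqrt L$ with $\nu$-probability $1-o(1)$. For such $z$, (4) and (6) give $\bar\kappa(t'-z)\le\log(1/f')$, for some $t'\sim t$ with $t'\le t$. If moreover $z\in\mathcal G$, then
$$\tfrac12(z-\bar\kappa)^2+\Omega\le L+o(L).$$
With (21), this shows that $\Omega\sim L$ and $\mathbb E_\nu z=\bar\kappa+o(t)$. Integration by parts gives
$$\mathbb E_\mu z^2=1+\zeta\,\mathbb E_\nu z=\zeta\bar\kappa+o(L).$$

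Next, $\mathbb E_\mu\log(f/F(0))=\frac12\mathbb E_\mu z^2+O(\log L)$. The upper bound follows from $f(av)\,\mathbb P(z\ge v)\le F(0)$. The lower bound holds because a law with second moment $O(L)$ has differential entropy at most $C\log L$.

Now average (4) under $\mu$. We have $\mathbb E_\mu[\lambda/f]=\lambda/F(0)=O(\tau)$ and $\log(\tau/F(0))\sim L$. Also $\beta\log(\tau/w)=o(\tau)$, and $\mathbb E_\mu f=o(\tau)$ by (19). Dividing by $a$, we get
$$t-\zeta=\frac{L(1+Y)-\zeta\bar\kappa/2}\kappa+o(t),\qquad Y=\frac n{\Gamma mL}.\tag{22}$$
Let $\varrho=k_2/k_1\sim\zeta/t$, so that $b=\min(1,(\varrho+2Y)/(2-\varrho))$.

Suppose $\kappa\le t$, and set $b'=\kappa^2/(2L)\le1+o(1)$. From $\Omega\sim L$ we get $\kappa t\sim L(1+b')$. Then (22) gives $(1+b')(1-\varrho/2)\sim1+Y$, so $b'\sim b$. Hence $t^2\sim L(1+b)^2/(2b)$.

Suppose $\kappa>t$. Then $t^2\sim2L$, and (22) gives $2(1-\varrho)\le1+Y-\varrho+o(1)$. So $b\to1$, and the same formula for $t^2$ holds. By (20), this proves (d). ∎

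### 4.4 Stability of the solution

We use the following case of the convex Gaussian min-max theorem [14, Theorem 3], in which the inner variable ranges over the unit ball. Let $X\subset\mathbb R^n$ be compact and let $V$ be continuous on $X$. Let $g\in\mathbb R^n$ and $h\in\mathbb R^M$ be independent standard Gaussian vectors. Put
$$\Phi=\min_X\big[V(x)+\|Ax\|\big],\qquad\phi=\min_X\big[V(x)+(\|h\|\|x\|-g\cdot x)_+\big].$$
Then $\mathbb P(\Phi<v)\le2\mathbb P(\phi\le v)$ for every $v$. If $X$ and $V$ are convex, then also $\mathbb P(\Phi>v)\le2\mathbb P(\phi\ge v)$.

Let $U(p)=\sum_s\int_1^{p_s}T$, a convex function.

**Proposition 5.** *Fix $c_1>0$ and $0<\delta<1/2$. W.h.p., every $p\in\Delta$ with*
$$U(p)+a\|A(p-\hat p)\|<\min_{\mathcal V}U+e^{-c_1N}R_*$$
*satisfies $\|p-u\|\le2\delta\sqrt{R_*}$.*

*Proof. Step 1: a trial point.* The vector $P_s=f(\hat p_s+ag_s)$ minimizes
$$\mathcal L(p)=U(p)+\tfrac12\|p-\hat p\|^2-ag\cdot(p-\hat p)$$
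over $p>0$. By (9), both $\|P-\hat p\|^2$ and $ag\cdot(P-\hat p)$ have mean $R_*$. The Poincaré inequality and (9) bound their variances by $CL^2R_*^2/M$. The same bound holds for $\mathcal L(P)$, whose gradient in $g$ is $-a(P-\hat p)$. Likewise $\sum_sP_s$ has mean $1$ and variance at most $R_*$.

By (16), $\sum_sf(\hat p_s+ag_s\pm a/L)$ has mean $1\pm(1+o(1))aM/L$ and variance at most $2a^2M$. So w.h.p. there is $|\eta|\le1/L$ such that
$$q_s=f(\hat p_s+ag_s+a\eta)$$
defines a point of $\Delta$. The entries of $q-P$ have a common sign. Hence w.h.p.
$$\|q-P\|_1\le L\sqrt{R_*},\qquad\|q-P\|_\infty\le a/L,\qquad\|g\|_\infty\le L .$$
Since $q$ minimizes $\mathcal L(p)-a\eta\sum_sp_s$, we also have $0\le\mathcal L(q)-\mathcal L(P)\le a\sqrt{R_*}$.

Put $x_0=q-\hat p$ and $U_*=\mathbb E\mathcal L(P)+R_*/2$. Recall that $a=\sqrt{R_*/M_*}$ and $\varepsilon=M^{-1/5}$. The estimates above show that w.h.p.
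$$\begin{gathered}\|x_0\|^2=R_*(1+o(\varepsilon)),\qquad ag\cdot x_0=R_*(1+o(\varepsilon)),\\U(q)=U_*+o(\varepsilon R_*),\qquad a\|h\|=\sqrt{R_*}\,(1-\varepsilon/2+o(\varepsilon)).\end{gathered}\tag{23}$$
By Proposition 4 and Markov's inequality, $\|q-u\|=o(\sqrt{R_*})$ as well.

In particular $\|h\|\|x_0\|\le g\cdot x_0$. Apply the convex half of the theorem with $V=0$ and $v\downarrow0$ to $X=\{p-\hat p:p\in\Delta,\ U(p)\le U_*+\varepsilon R_*\}$. It shows that w.h.p.
$$\min_{\mathcal V}U\le U_*+\varepsilon R_* .\tag{24}$$

*Step 2: the direction of the error.* For $p\in\Delta$ write $x=p-\hat p$ and
$$\mathcal H(p)=U(p)+a(\|h\|\|x\|-g\cdot x)_+ .$$
This function is convex, and $\mathcal H(q)=U(q)$. Let $\varepsilon'=\varepsilon+e^{-c_1N}$. Suppose that
$$\|p-q\|=\delta\|x_0\|\qquad\text{and}\qquad\mathcal H(p)\le U(q)+3\varepsilon'R_* .\tag{25}$$
Put $\mathcal D_s=\int_{q_s}^{p_s}(T(v)-T(q_s))\,dv\ge0$. Since $\nabla U(q)=ag+a\eta\mathbf 1-x_0$, (23) gives
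$$\mathcal H(p)-U(q)\ge\sum_s\mathcal D_s+\big(\|x\|\|x_0\|-x\cdot x_0\big)-C\varepsilon R_* .$$
With $\theta=\|x\|/\|x_0\|\in[1/2,3/2]$, it follows that
$$\sum_s\mathcal D_s\le C\varepsilon'R_*,\qquad\|x-\theta x_0\|^2\le C\varepsilon'R_* .\tag{26}$$

*Step 3: the length of the error.* Let $I=\{s:\hat p_s\le\tau/4,\ g_s\le\sqrt{\log N}\}$, and let $\hat p_I$ be the restriction of $\hat p$ to $I$. By (2) and Markov's inequality, $\|\hat p_I\|^2\doteq R_*$ w.h.p.

For $s\in I$ put $\tilde q_s=f(2\hat p_s+ag_s+a\eta)\ge q_s$. Monotonicity gives $f(a\sqrt{\log N}+a)\le NF(0)$. So, by (12),
$$\tilde q_s\le NF(0)+2e^{-cL}\hat p_s,\qquad T(\tilde q_s)-T(q_s)=\hat p_s-(\tilde q_s-q_s)\ge\hat p_s/2 .$$
The second inequality implies $\mathcal D_s\ge\frac12\hat p_s(p_s-\tilde q_s)$. The first, with (2), implies $\hat p_I\cdot\tilde q\le e^{-cN}R_*$. By (26), both $\hat p_I\cdot p$ and $\hat p_I\cdot q$ are therefore at most $e^{-cN}R_*$. Now
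$$(\theta-1)\|\hat p_I\|^2=\hat p_I\cdot(x-\theta x_0)-\hat p_I\cdot p+\theta\,\hat p_I\cdot q=O(e^{-cN}R_*).$$
Thus $\theta\to1$, and (26) gives $\|p-q\|=o(\sqrt{R_*})$. This contradicts (25).

By convexity and (23), w.h.p. $\mathcal H>U_*+2\varepsilon'R_*$ on the deterministic compact set
$$\{p\in\Delta:\ U(p)\le U_*+R_*,\ \|p-u\|\ge2\delta\sqrt{R_*}\}.$$
The first half of the min-max theorem, with $V=U/a$, shows that w.h.p. $U(p)+a\|A(p-\hat p)\|\ge U_*+2\varepsilon'R_*$ on this set. Together with (24), this proves the proposition. ∎

### 4.5 Back to the measure: proof of Theorem 1

For $\Gamma=\infty$, the ME distribution minimizes $U$ on $\mathcal V$, and Proposition 5 applies directly. For $\Gamma<\infty$ we need to know that conditioning on $k$ linear constraints costs only $O(k)$. The use of Jensen's inequality below follows Fradelizi [13].

**Lemma 6.** *Let $\pi$ be a centered log-concave probability density on a Euclidean space, and let $\mathcal K(\xi)=\log\int e^{\xi\cdot x}\pi(x)\,dx$. The normalized restriction of $\pi$ to a linear subspace of codimension $k$ satisfies*
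$$\log\langle e^{\xi\cdot x}\rangle\le2\mathcal K(\xi)+k\log4 .$$

*Proof.* Assume $\mathcal K(\xi)<\infty$. Let $Z_\xi(y)$ be the integral of $e^{\xi\cdot x}\pi(x)$ over the translate of the subspace by an orthogonal vector $y$. It is log-concave, so $Z_\xi(y/2)^2\ge Z_\xi(0)Z_\xi(y)$. Integrating the square root gives
$$2^ke^{\mathcal K(\xi)}\ge\sqrt{Z_\xi(0)}\int\sqrt{Z_\xi}.$$
Let $Y$ have density $Z_0$. Jensen's inequality and centering give $\mathbb E\log(Z_\xi/Z_0)(Y)\ge0$ and $\mathbb E\log Z_0(Y)\le\log Z_0(0)$. Applying Jensen once more,
$$\log\int\sqrt{Z_\xi}\ge\tfrac12\mathbb E\log\frac{Z_\xi}{Z_0}(Y)-\tfrac12\mathbb E\log Z_0(Y)\ge-\tfrac12\log Z_0(0).$$
The lemma follows, since $\langle e^{\xi\cdot x}\rangle=Z_\xi(0)/Z_0(0)$. ∎

Let $p^*$ minimize
$$\Psi(p)=\sum_s\psi(p_s)+\frac{\|A(p-\hat p)\|^2}{2E}$$
on $\Delta$. If $E=0$, the last term stands for the constraint $p\in\mathcal V$. The entries of $p^*$ are positive, since $\psi(0+)=\infty$.

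Consider the product of the densities $\pi_{p^*_s}$ and of a Gaussian density for $y\in\mathbb R^M$, with mean $A(p^*-\hat p)$ and covariance $E$ times the identity. If $E=0$, omit this factor and set $y=0$. Restrict the product to the affine space $\{\sum_sp_s=1,\ A(p-\hat p)=y\}$, which has codimension $M+1$ and contains the mean.

By stationarity of $p^*$, the linear tilt in the product is constant on this space. So the restriction is $\rho$. For the same reason, the Legendre transform of the cumulant function of the product equals $\Psi(p)-\Psi(p^*)$ on this space.

Let $\mathcal A$ be an event with $\rho(\mathcal A)\ge e^{-2M}$, and let $p_{\mathcal A}$ be the mean of $p$ given $\mathcal A$. For the centered variable $x$, Jensen's inequality and Lemma 6 give
$$\tfrac12\,\xi\cdot\langle x\mid\mathcal A\rangle-\mathcal K(\xi)\le(M+1)\log2+M .$$
Taking the supremum over $\xi$ yields
$$\Psi\big((p_{\mathcal A}+p^*)/2\big)\le\Psi(p^*)+2M .$$

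On $\Delta$, the function $U$ equals $\lambda\sum_s\psi(p_s)$ up to a constant. Also $av\le\lambda v^2/(2E)+a^2E/(2\lambda)$. Hence both $p^*$ and the midpoint satisfy
$$U(p)+a\|A(p-\hat p)\|\le\min_{\mathcal V}U+2\lambda M+\frac{ER_*}{2\lambda M_*}.$$
By (11), Proposition 4 and (2), $\lambda M\le e^{o(N)}m^2/n\le e^{-cN}R_*$. By (1) and Appendix B, $E\le e^{-cN}\lambda M$. So Proposition 5 applies to both points. W.h.p., simultaneously for all such events,
$$\|p_{\mathcal A}-u\|\le6\delta\sqrt{R_*}.\tag{27}$$

Let $J$ be the support of $u$, so that $|J|\le|B|\le M$. Each $p_s$ is nonnegative and log-concave under $\rho$. Taking $\mathcal A=\Delta$ in (27),
$$\sum_{s\notin J}\langle p_s^2\rangle\le2\sum_{s\notin J}\langle p_s\rangle^2\le72\,\delta^2R_* .$$
For any unit vector $e$, (27) forces $\rho\big(e\cdot(p-u)>6\delta\sqrt{R_*}\big)<e^{-2M}$. The unit sphere of $\mathbb R^J$ has a $\frac12$-net with at most $5^M$ points. Therefore
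$$\rho\big(\|(p-u)_J\|>12\delta\sqrt{R_*}\big)\le5^Me^{-2M}=o(R_*).$$
Since $\|p-u\|\le2$, we obtain $\langle\|p-u\|^2\rangle\le C\delta^2R_*$ w.h.p., with $C$ absolute. As $\delta$ is arbitrary and $R_*\sim R_\tau$, this is the first claim of Theorem 1. The other two follow from the triangle inequality. ∎

## 5 The maximum entropy distribution and the others

We now prove Corollary 3. By Theorem 1, it suffices to compare values of $R_\tau$.

**General targets.** Let $\tau$ be the threshold for bias $\Gamma$ and $M$ observables. Let $\tau'$ be the threshold for bias $0$ and $\lceil(1+\delta)M\rceil$ observables. The two values of $L$ are asymptotically equal. By Theorem 2(a) and (b), eventually $M_0(\tau)<M_0(\tau')$. Thus $\tau'<\tau$, which proves (i).

In (ii), both thresholds are $\sim L/M$ by Theorem 2(c). The claim follows because $1\le R_{\tau'}/R_\tau\le(\tau'/\tau)^2$ for $\tau'\ge\tau$.

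**Independent spins.** Let $\tau_0$ and $\tau_\infty$ be the thresholds for $\Gamma=0$ and $\Gamma=\infty$. In phase I, the entries above either threshold carry a vanishing fraction of $\sum_s\hat p_s^2$. Both errors are then asymptotic to this sum.

In phases II and III we use the level structure of the ISM. The $j$th largest value of $\hat p_s$, counted from $j=0$, is proportional to $e^{-2Hj}$ and has multiplicity $\binom Nj$. Let $j(\tau)$ be the last level whose value is at least $\tau$. The ratio $\binom N{j+1}/\binom Nj$ decreases with $j$, and it tends to $e^{2H\sigma'(\hat\omega)}$ when $j=j(\tau)+o(N)$. Summing geometric series on both sides of $j(\tau)$ gives
$$k_i(\tau)\asymp\binom N{j(\tau)}\qquad\text{whenever }0<\sigma'(\hat\omega)<i .\tag{28}$$

In phase II, $\tau_\infty\sim L\tau_0$, so $j(\tau_0)-j(\tau_\infty)=(\log L)/(2H)+O(1)$. By (28), $R_{\tau_\infty}/R_{\tau_0}=L^{2-\sigma'(\alpha)+o(1)}$.

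In phase III, (28) holds for $i=1,2$, and the level $j(\tau)+2$ shows that $k_1-k_2\asymp k_2$. Thus $M_0=2Lk_2$, while
$$M_\infty=2Lk_2\Big(1+\frac{(k_1-k_2)^2}{k_2(2k_1-k_2)}\Big).$$
By Theorem 2(b), $k_2(\tau_0)/k_2(\tau_\infty)\in[1+c,C]$. The upper bound and (28) give $\tau_\infty\le C\tau_0$, hence $R_{\tau_\infty}\le CR_{\tau_0}$. The lower bound gives $\tau_\infty^2\ge(1+c)\tau_0^2$, since $\tau^2k_2$ is nondecreasing. Therefore
$$R_{\tau_\infty}-R_{\tau_0}\ge(\tau_\infty^2-\tau_0^2)\,\#\{s:\hat p_s\ge\tau_\infty\}\ge cR_{\tau_0}.\qquad∎$$

## 6 Conclusion

The error exponents, the learning edge and the two learning transitions predicted in [1] are correct for every entropic bias. This includes phase III, where the replica solution was found to be only marginally stable. Beyond exponential order the bias matters. Measured by the number of observables needed to reach a given threshold, the unbiased measure is asymptotically the best member of the family, and the ME distribution is the worst.

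We have shown that $D=o(R)$, but we have not computed $D$ itself, nor treated the large-tolerance phases. The proofs use independent Gaussian observables. They do not address smooth observables, for which [3, 4] suggest that the comparison may turn out differently.

## Appendix A. Existence of a solution to the equations of state

We use a convex program over functions of $z$, a device also used in [16]. Consider vectors $P=(P_s(z))$ of nonnegative functions with $\|P\|^2=\sum_s\mathbb EP_s^2<\infty$. Minimize $\mathcal J(P)=\sum_s\mathbb E\psi(P_s)$ subject to
$$\sum_s\mathbb EP_s=1,\qquad\mathcal N(P):=\sqrt{M_*}\,\|P-\hat p\|-\sum_s\mathbb E[zP_s]\le0 .$$
The feasible set is closed and convex. It is bounded, because $\sum_s\mathbb E[zP_s]\le v+\|P\|\,(n\mathbb E(z-v)_+^2)^{1/2}$ for every $v>0$. As $\mathcal J$ is convex and lower semicontinuous, a minimizer $P$ exists.

Take the point $\hat p_s+\delta\operatorname{sgn}z+\delta\delta'(1/n-\hat p_s)$, with first $\delta'$ and then $\delta$ small. It has $\mathcal N<0$, since $M_*<2n/\pi$. It has $\mathcal J<\mathcal J(\hat p)$, since $\hat p$ is not uniform. So $P\ne\hat p$, and Slater's condition holds.

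Consequently $P$ minimizes $\mathcal J+\eta\mathcal N+\Lambda\sum_s\mathbb EP_s$ for some $\eta\ge0$ and $\Lambda\in\mathbb R$. If $\eta=0$, then $P$ is the constant uniform vector, which is not feasible. Hence $\eta>0$ and $\mathcal N(P)=0$.

The norm is differentiable at $P-\hat p$. So $P$ remains a minimizer when $\|\cdot\|$ is replaced by $\|\cdot\|^2/(2\|P-\hat p\|)$, which has the same derivative there. The new problem is solved pointwise, and gives $P_s=f(\hat p_s+az)$ with
$$a=\|P-\hat p\|/\sqrt{M_*},\qquad T=(a/\eta)(\psi'+\Lambda).$$
The three equations (9) are the normalization, the identity $\mathcal N(P)=0$ after integration by parts, and the definition of $a$.

## Appendix B. The scale of the tolerance

This appendix is needed only when $E>0$. We show that for $\Gamma<\infty$,
$$\lambda M\ge e^{-o(N)}\min(\hat m^2/n,\ \hat m/\Gamma).$$
Let $P_s=f(\hat p_s+az)$ and $G_s=\tau-\hat p_s-az+P_s$. By (9) and (4),
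$$\sum_s\mathbb E[G_s(P_s-\hat p_s)]=0,\qquad G_s=\lambda/P_s+\beta\log(w/P_s)+O(w).$$

Let $s\in B$. On $\{P_s\le w\}$, the product $G_s(P_s-\hat p_s)$ is nonpositive. On $\{P_s>w\}$, we have $|G_s|\le w(\log(\tau/w)+CN+|z|)$. By Cauchy–Schwarz, the total contribution of $B$ is at most
$$CN\sqrt{w\tau}\,\sqrt{|B|R_*}\le CN\sqrt{w\tau}\,m .$$

For $s\notin B$ we have $\mathbb EG_s\ge\tau/2$ and $G_sP_s\le\lambda+wP_s(C+\log(1+\tau/P_s))$. Moreover $\sum_{s\notin B}\mathbb EP_s\le Cm$, by (12) and (18). Since $v\log(1+\tau/v)$ is increasing and concave, we obtain
$$\frac\tau2\sum_{s\notin B}\hat p_s\le n\lambda+CN\sqrt{w\tau}\,m .$$

By (2), the left side is $\doteq\tau m$. So either $\lambda\ge e^{-o(N)}\tau m/n$ or $w\ge e^{-o(N)}\tau$. By (11) and (14), $\sqrt\lambda\le C\tau e^{-L/2}$, so the second case gives $\lambda\Gamma=\beta\ge e^{-o(N)}\tau$. The claim follows from $\tau M\doteq m\doteq\hat m$.
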